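\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{A Short Proof of Strong Consistency\\ in Bayesian Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of van der Pas and van der Vaart that the posterior mode under Dirichlet and beta priors exactly recovers the classes of a stochastic block model with a known number of classes. The proof applies Markov's inequality once, to a sum of square roots of posterior odds. It treats dense and sparse networks together and does not pass through weak consistency. The expected degree need only exceed a constant multiple of $\log n$, where $n$ is the number of nodes, instead of being of larger order than $\log^2 n$.
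\end{abstract}

\section{Introduction}

In the stochastic block model (SBM) of \citet{Holland1983}, each of the $n$ nodes of a network carries a hidden class label, and two nodes are joined with a probability determined by their labels. \emph{Community detection} is the problem of reconstructing the classes from the edges. A method is \emph{strongly consistent} if, with probability tending to one, it classifies every node correctly.

Two natural methods are based on the likelihood. \citet{Bickel2009} maximize it over the unknown edge probabilities, which gives the likelihood modularity. Integrating it against the priors of \citet{Nowicki2001} gives the Bayesian modularity, whose maximizer is the posterior mode of the labels. The main theorem of \citet{PV2018} states that this mode is strongly consistent when the expected degree is of larger order than $\log^2 n$.

Their proof has two stages. After a reduction to the likelihood modularity by Stirling's formula, uniform concentration and a compactness argument show that the fraction of misclassified nodes tends to zero. A local expansion of the population modularity and a second concentration bound then remove the remaining errors. \citet{Cerqueira2023} refined this scheme to reach degrees of order $\log n$ for closely related estimators, and \citet{Arts2026} follows the same two stages in a degree-corrected model. More direct arguments, based on Hellinger affinities, are available for Bayesian block models with two known edge probabilities \citep{Kleijn2018,Kleijn2021}.

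In this note we show that a direct argument proves the theorem of van der Pas and van der Vaart in full, for their estimator and with all parameters unknown. It rests on two elementary facts. First, not knowing the edge probabilities costs only a fixed power of $n$. Second, a labelling with $m$ errors has Hellinger affinity with the truth that is exponentially small in $m$ times the expected degree, \emph{whichever edge probabilities are used with it}. As there are $n^{O(m)}$ such labellings, a geometric series finishes the proof. No Stirling approximation, population modularity, compactness argument or Taylor expansion is needed. The ingredients have precedents, which we identify in Section~\ref{sec:results}.

Section~\ref{sec:SBM} fixes the notation. Section~\ref{sec:bayes} defines the estimator, states the two lemmas and the theorem, and compares them with earlier work. Section~\ref{sec:appl} records three by-products, and Section~\ref{sec:disc} discusses the scope of the argument. The Appendix contains the complete proofs.

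\section{The Stochastic Block Model}\label{sec:SBM}

Fix the number of classes $K\ge2$; for $K=1$ there is nothing to prove. A \emph{labelling} is a vector $e\in\{1,\ldots,K\}^n$, and $n_a(e)$ is the number of nodes $i$ with $e_i=a$. Let $\Theta$ be the set of symmetric $K\times K$ matrices with entries in $[0,1]$. For a labelling $e$, a matrix $\theta\in\Theta$ and edge indicators $A=(A_{ij}:i<j)$, put
\[
p_{e,\theta}(A)=\prod_{i<j}\theta_{e_ie_j}^{A_{ij}}\,(1-\theta_{e_ie_j})^{1-A_{ij}},
\]
with the convention $0^0=1$.

The true labels $Z_1,\ldots,Z_n$ are drawn independently from a fixed probability vector $\pi$. Given $Z=z$, the observed graph $A$ has probability mass function $p_{z,P}$, where $P\in\Theta$ may depend on $n$. We write $\PP_z$ and $\E_z$ for probability and expectation given $Z=z$. The \emph{expected degree} is $\lambda_n=(n-1)\sum_{a,b}\pi_a\pi_bP_{ab}$.

\section{Bayesian Approach to Community Detection}\label{sec:bayes}

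Sections~\ref{sec:prior} and~\ref{sec:mod} recall the estimator of \citet{PV2018}. Sections~\ref{sec:ML} and~\ref{sec:ident} each supply one lemma, and the theorem follows in Section~\ref{sec:results}.

\subsection{The prior}\label{sec:prior}

Fix $\alpha,\beta_1,\beta_2>0$. The class proportions receive a ${\rm Dir}(\alpha,\ldots,\alpha)$ prior. Independently, the matrix of edge probabilities receives the prior $\Pi$ on $\Theta$ under which the entries $\theta_{ab}$, $a\le b$, are independent ${\rm Beta}(\beta_1,\beta_2)$ variables. Integrating out both parameters gives
\begin{equation}\label{eq:marginals}
p(e)\propto\prod_{a=1}^K\Gamma\bigl(n_a(e)+\alpha\bigr),
\qquad
p(A\mid e)=\int p_{e,\theta}(A)\,d\Pi(\theta).
\end{equation}

\subsection{The Bayesian modularity}\label{sec:mod}

The posterior probability of a labelling is $p(e\mid A)\propto p(e)\,p(A\mid e)$, which is always positive. Up to a term that does not involve $e$, the \emph{Bayesian modularity} $Q_B(e)$ equals $n^{-2}\log p(e\mid A)$. The \emph{MAP classifier} $\widehat e$ is any maximizer of $Q_B$ over all $K^n$ labellings. We shall not need the expression for $Q_B$ in terms of beta functions.

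\subsection{Comparison with the likelihood modularity}\label{sec:ML}

Let $M(e)=\max_{\theta\in\Theta}p_{e,\theta}(A)$, so that the \emph{likelihood modularity} is $Q_{ML}(e)=n^{-2}\log M(e)$. The first lemma shows that maximizing over $\theta$ and averaging over $\theta$ agree up to a power of $n$, and that at the same price a square root can be moved inside the average.

\begin{lem}\label{lem:compare}
There is a constant $\gamma>0$, depending only on $K,\beta_1,\beta_2$, such that for all $n\ge2$, all $A$ and all $e$,
\[
n^{-\gamma}\sqrt{M(e)}\;\le\;\int\sqrt{p_{e,\theta}(A)}\,d\Pi(\theta)\;\le\;\sqrt{p(A\mid e)}\;\le\;\sqrt{M(e)}.
\]
\end{lem}

\subsection{Identifiability and consistency}\label{sec:ident}

The names of the classes are arbitrary, so we count errors by
\[
d(e,z)=\min_\sigma\#\{i:\sigma(e_i)\ne z_i\},
\]
where $\sigma$ runs over the permutations of $\{1,\ldots,K\}$. A classifier $\widehat e$ is \emph{strongly consistent} if $\PP\bigl(d(\widehat e,Z)=0\bigr)\to1$, and \emph{weakly consistent} if $d(\widehat e,Z)/n\to0$ in probability.

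For $\pi>0$, the pair $(P,\pi)$ is \emph{identifiable} if the rows of $P$ are distinct. Equivalently, the number
\[
\delta(P)=\min_{a\ne b}\,\max_c\,\bigl(\sqrt{P_{ac}}-\sqrt{P_{bc}}\bigr)^2
\]
is positive. The second lemma is a quantitative form of identifiability. It places no restriction on $e$ or $\theta$.

\begin{lem}\label{lem:affinity}
Let $0<\kappa<1$, and suppose that $n_a(z)\ge\kappa n+1$ for every $a$. Then, for every labelling $e$ and every $\theta\in\Theta$,
\[
\E_z\sqrt{\frac{p_{e,\theta}(A)}{p_{z,P}(A)}}\;\le\;\exp\Bigl(-\frac{\kappa^2}{16}\,n\,\delta(P)\,d(e,z)\Bigr).
\]
\end{lem}

\subsection{Consistency results and assumptions}\label{sec:results}

\begin{thm}[strong consistency]\label{thm:main}
Let $\pi>0$. There is a constant $C$, depending only on $K,\pi,\alpha,\beta_1,\beta_2$, such that the MAP classifier is strongly consistent whenever
\begin{equation}\label{eq:cond}
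n\,\delta(P)\ge C\log n\qquad\text{for all large }n.
\end{equation}
In particular, it is strongly consistent in the following two cases.
\begin{enumerate}[label=(\roman*)]
\item The pair $(P,\pi)$ is fixed and identifiable.
\item $P=\rho_nS$, the pair $(S,\pi)$ is fixed and identifiable, and $\lambda_n\ge C'\log n$ for all large $n$, where $C'=C\max_{a,b}S_{ab}/\delta(S)$.
\end{enumerate}
\end{thm}

This contains the main theorem of \citet{PV2018}, which is Theorem~3.2 of the 2016 arXiv version. That theorem assumes in addition that $0<P<1$ in the dense case (i), and that $S>0$ and $\lambda_n\gg\log^2n$ in the sparse case (ii). The order $\log n$ in (ii) cannot be lowered, by the exact recovery threshold of \citet{Abbe2015}.

Logarithmic degree was already known to suffice for variants of the estimator. \citet{Cerqueira2023} treat the likelihood modularity, for which they reach the sharp threshold, and the maximizer of $p(A\mid e)$ with $\beta_1=\beta_2=1/2$. In both cases they maximize only over labellings in which every class holds at least a fixed fraction of the nodes, and they establish weak consistency first. \citet{Zhuo2018} prove posterior concentration with the sharp constant, for a uniform prior on roughly balanced labellings and a true model with one within-class probability and one smaller between-class probability. Theorem~\ref{thm:main} needs no such restrictions, but its constant is not sharp. Our main contribution is the proof.

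That proof combines several existing ideas. Taking expectations of square roots of likelihood ratios is a known route to Bayesian consistency \citep{Walker2001,Walker2004}. Summing Hellinger-type bounds over labellings, grouped by their number of errors, is standard for block models \citep{Zhang2016,Kleijn2018,Kleijn2021}. That a beta mixture is within a polynomial factor of the maximized likelihood is familiar from universal coding \citep{KT1981}, and both \citet{PV2018} and \citet{Cerqueira2023} use it. Lemma~\ref{lem:compare} is a square-root version of this fact.

The closest precedent for Lemma~\ref{lem:affinity} is Lemma~2 of \citet{Choi2012}, which bounds a Kullback--Leibler divergence from below in order to prove weak consistency. From it comes the idea of comparing two nodes that share a fitted label but not a true label. In place of their matching and partition refinement we divide the nodes into good and bad ones by a threshold, much as in the analysis of $k$-means by \citet{Lei2015}. None of these results is used in the proofs.

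\section{Applications}\label{sec:appl}

The estimate that proves Theorem~\ref{thm:main} also applies to the full posterior distribution, to the unrestricted likelihood modularity, and to sparser graphs.

\begin{cor}\label{cor:more}
Let $\pi>0$.
\begin{enumerate}[label=(\roman*)]
\item Under \eqref{eq:cond}, the posterior probability of $\{e:d(e,Z)=0\}$ tends to one in probability.
\item Under \eqref{eq:cond}, any maximizer of $Q_{ML}$ over all labellings is strongly consistent.
\item If $n\,\delta(P)\to\infty$, then the MAP classifier is weakly consistent.
\end{enumerate}
\end{cor}

For $P=\rho_nS$ with $(S,\pi)$ fixed and identifiable, the condition in (iii) is $\lambda_n\to\infty$. \citet{Cerqueira2023} obtain the same condition for their restricted estimators.

\section{Discussion}\label{sec:disc}

The two-stage proofs compare each modularity with a population version. This requires control of $x\log x$ near zero, which is the source of the extra logarithm in \citet{PV2018}. The expected square root of a likelihood ratio, in contrast, factorizes exactly over the pairs of nodes and is well behaved at the boundary of $\Theta$. Moreover, the exponent in Lemma~\ref{lem:affinity} is linear in the number of errors over its whole range, so labellings near the truth and far from it need no separate treatment.

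The price is the constant. The factor $\kappa^2/16$ is crude, and the power of $n$ from Lemma~\ref{lem:compare} is paid in full even by a labelling with a single error. The argument therefore does not decide whether the MAP classifier attains the threshold of \citet{Abbe2015}.

\appendix
\section{Proofs}

We first derive Theorem~\ref{thm:main} from the two lemmas and then prove the lemmas. Section~\ref{app:cor} is not needed for the theorem.

\subsection{Strong consistency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa=\frac12\min_a\pi_a$ and $C=16(2\gamma+3)/\kappa^2$. By the law of large numbers, $\min_an_a(Z)\ge\kappa n+1$ with probability tending to one. We condition on $Z=z$ for such a labelling $z$; all bounds below are uniform in $z$. If $d(\widehat e,z)\ge1$, then
\[
W=\sum_{e:\,d(e,z)\ge1}\sqrt{\frac{p(e\mid A)}{p(z\mid A)}}
=\sum_{e:\,d(e,z)\ge1}\sqrt{\frac{p(e)}{p(z)}}\,\sqrt{\frac{p(A\mid e)}{p(A\mid z)}}
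\]
is at least $1$. By Markov's inequality it suffices to show that $\E_zW\to0$.

Fix $e$ with $d(e,z)=m\ge1$. Lemma~\ref{lem:compare} and the inequality $M(z)\ge p_{z,P}(A)$ give
\begin{equation}\label{eq:two}
\sqrt{p(A\mid e)}\le n^{\gamma}\int\sqrt{p_{e,\theta}(A)}\,d\Pi(\theta),
\qquad
\sqrt{p(A\mid z)}\ge n^{-\gamma}\sqrt{p_{z,P}(A)}.
\end{equation}
Since $p_{z,P}(A)>0$ almost surely under $\PP_z$, we may divide. By Fubini's theorem and Lemma~\ref{lem:affinity},
\begin{equation}\label{eq:key}
\E_z\sqrt{\frac{p(A\mid e)}{p(A\mid z)}}
\le n^{2\gamma}\int\E_z\sqrt{\frac{p_{e,\theta}(A)}{p_{z,P}(A)}}\,d\Pi(\theta)
\le n^{2\gamma}\exp\Bigl(-\frac{\kappa^2}{16}\,n\,\delta(P)\,m\Bigr).
\end{equation}
Under \eqref{eq:cond} the right side is at most $n^{2\gamma-(2\gamma+3)m}\le n^{-3m}$.

By \eqref{eq:marginals}, renaming the classes does not change the prior probability of a labelling. Moving one node from a class of size $s\ge1$ to another class of size $t$ multiplies it by $(t+\alpha)/(s-1+\alpha)\le(n+\alpha)/\alpha$, which is at most $n^2$ for large $n$. The labelling $e$ is obtained from $z$ by $m$ moves and a renaming. Hence $\sqrt{p(e)/p(z)}\le n^m$, and there are at most $K!\,(Kn)^m$ such labellings. Therefore
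\[
\E_zW\le\sum_{m\ge1}K!\,(Kn)^m\,n^m\,n^{-3m}=K!\sum_{m\ge1}(K/n)^m\to0.
\]

In case (i), $\delta(P)$ is a positive constant. In case (ii), $\delta(P)=\rho_n\delta(S)$ and $\lambda_n\le n\rho_n\max_{a,b}S_{ab}$. Thus \eqref{eq:cond} holds in both cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The second inequality is Jensen's, and the third bounds an average by a maximum. For the first, let $\widehat\theta$ attain $M(e)$, put $\eps=n^{-2}$, and let $U$ be the box of all $\theta\in\Theta$ such that
\[
(1-\eps)\widehat\theta_{ab}\le\theta_{ab}\le(1-\eps)\widehat\theta_{ab}+\eps,\qquad a\le b.
\]
For $\theta\in U$ we have both $\theta_{ab}\ge(1-\eps)\widehat\theta_{ab}$ and $1-\theta_{ab}\ge(1-\eps)(1-\widehat\theta_{ab})$, so that
\[
p_{e,\theta}(A)\ge(1-\eps)^{\binom n2}M(e)\ge\tfrac12M(e).
\]
Each side of $U$ is an interval of length $\eps$ inside $[0,1]$. On its middle third both $x$ and $1-x$ are at least $\eps/3$, and there $x^{\beta_1-1}(1-x)^{\beta_2-1}\ge x^{\beta_1}(1-x)^{\beta_2}\ge(\eps/3)^{\beta_1+\beta_2}$. With $B$ the beta function, it follows that
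\[
\Pi(U)\ge\Bigl(\frac{(\eps/3)^{1+\beta_1+\beta_2}}{B(\beta_1,\beta_2)}\Bigr)^{K(K+1)/2}\ge\sqrt2\,n^{-\gamma}
\]
for all $n\ge2$, if $\gamma=\gamma(K,\beta_1,\beta_2)$ is large enough. Restricting the integral to $U$ gives the first inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:affinity}]
For $u,v\in[0,1]$, the inequality between geometric and arithmetic means gives
\[
\sqrt{uv}+\sqrt{(1-u)(1-v)}\le\sqrt{uv}+1-\tfrac12(u+v)\le\exp\bigl(-\tfrac12(\sqrt u-\sqrt v)^2\bigr).
\]
The expectation in the lemma equals $\sum_A\sqrt{p_{z,P}(A)\,p_{e,\theta}(A)}$. This is the product over $i<j$ of the left side above, with $u=P_{z_iz_j}$ and $v=\theta_{e_ie_j}$. It is therefore at most $\exp\bigl(-\frac14\sum_ir_i\bigr)$, where
\[
r_i=\sum_{j\ne i}\Bigl(\sqrt{P_{z_iz_j}}-\sqrt{\theta_{e_ie_j}}\Bigr)^2 .
\]

Suppose that $e_i=e_k$ but $z_i\ne z_k$. Then $\theta_{e_ie_j}=\theta_{e_ke_j}$ for every $j$, and the inequality $(x-w)^2+(y-w)^2\ge\frac12(x-y)^2$ eliminates $\theta$:
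\begin{equation}\label{eq:pair}
r_i+r_k\ge\frac12\sum_{j\ne i,k}\Bigl(\sqrt{P_{z_iz_j}}-\sqrt{P_{z_kz_j}}\Bigr)^2\ge\frac12\,\kappa n\,\delta(P).
\end{equation}
For the last step, choose $c$ with $(\sqrt{P_{z_ic}}-\sqrt{P_{z_kc}})^2\ge\delta(P)$. The true class $c$ contains at most one of $i$ and $k$, and hence at least $\kappa n$ other nodes $j$.

Call node $i$ \emph{good} if $r_i<\frac14\kappa n\,\delta(P)$, and \emph{bad} otherwise. By \eqref{eq:pair}, good nodes with the same label under $e$ have the same label under $z$. So there is a map $\sigma$ from $\{1,\ldots,K\}$ to itself with $z_i=\sigma(e_i)$ for every good node $i$. If $\sigma$ is a permutation, then at least $d(e,z)$ nodes are bad, by the definition of $d$. If not, then its range misses some label $a$, and all $n_a(z)\ge\kappa n$ nodes with true label $a$ are bad. In either case at least $\kappa\,d(e,z)$ nodes are bad, and so
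\[
\frac14\sum_ir_i\ge\frac{\kappa^2}{16}\,n\,\delta(P)\,d(e,z).\qedhere
\]
\end{proof}

\subsection{Further consequences}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
Take $\kappa$, $z$ and $W$ as in the proof of Theorem~\ref{thm:main}.

(i). Because $p(e\mid A)\le\sqrt{p(e\mid A)/p(z\mid A)}$, the posterior probability of $\{e:d(e,z)\ge1\}$ is at most $W$, and $\E_zW\to0$.

(ii). By Lemma~\ref{lem:compare}, both inequalities in \eqref{eq:two} remain true with $M(\cdot)$ in place of $p(A\mid\cdot)$, and hence so does \eqref{eq:key}. Now apply Markov's inequality and sum as before, without the factor from the prior.

(iii). Let $w\sim{\rm Dir}(\alpha,\ldots,\alpha)$ and $c_0=-\E\log w_1<\infty$. By Jensen's inequality, $p(z)=\E\prod_iw_{z_i}\ge\exp(-c_0n)$, so $p(e)/p(z)\le\exp(c_0n)$ for every $e$. Fix $\eta>0$ and apply Markov's inequality to the sum of the terms of $W$ with $d(e,z)\ge\eta n$, of which there are at most $K^n$. The bound \eqref{eq:key} does not use \eqref{eq:cond}, and gives
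\[
\PP_z\bigl(d(\widehat e,z)\ge\eta n\bigr)\le n^{2\gamma}\exp\Bigl(n\Bigl[\log K+\frac{c_0}2-\frac{\kappa^2\eta}{16}\,n\,\delta(P)\Bigr]\Bigr)\to0.\qedhere
\]
\end{proof}

\end{document}
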